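\documentclass{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\textbf{Deep Neural Networks as Ising Machines\\ That Equilibrate in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moore proved that a $\tanh$ network with one hidden layer can be read from the signs of the spin averages of an Ising system, provided that the system has reached equilibrium. This paper extends the correspondence to every depth and proves that equilibrium is reached. An explicit Hamiltonian, built from the trained weights without a temperature gradient, reproduces the value of every neuron, and its Glauber dynamics mixes in time polynomial in the number of spins and the inverse accuracy. A second construction implements every trained network with polynomially many spins on the square lattice, using couplings and fields in $\{-1,0,1\}$. It works at every fixed temperature below the Onsager point and also mixes in polynomial time.
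\end{abstract}

\section{Introduction}

A feed-forward network passes information in one direction, while an Ising coupling acts equally on both of its ends. Anyone who wants to run a trained network on thermal hardware must therefore stop the later layers from disturbing the earlier ones. Moore \cite{moore} does this by weakening the output layer. The main theorem of that paper (Theorem 5.1) concerns a $\tanh$ network with one hidden layer which approximates a Boolean function $f$. If its weights are used as couplings, with the output layer scaled by a small enough $\delta$, then the averages of the output spins have the signs prescribed by $f$.

Several things are missing from that result. It stops at one hidden layer, and \cite{moore} leaves open both the deep case and the question of avoiding couplings which scale geometrically with depth. It recovers only signs, from a signal of order $\delta$. Finally, it concerns equilibrium, which a frustrated spin system can take exponentially long to reach. This paper addresses all of these points.

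\subsection{Main Results}

Our main result is a correspondence for $\tanh$ networks of any depth (Theorem~\ref{thm:main}). Each neuron becomes a cluster of spins, and the Hamiltonian is a closed formula in the trained weights. Spin averages reproduce all activations to any prescribed accuracy. For networks with bounded weight sums, the coefficients are polylogarithmic in the number of spins. The dynamics equilibrates in polynomial time from every initial state. Clusters cannot be avoided: with two hidden layers, no constant number of spins per neuron suffices on the topology of the network (Proposition~\ref{prop:obstruction}).

There are two technical ideas (Section~\ref{sec:heuristic}). First, if a neuron is accompanied by copies with evenly shifted biases, their total backward influence is linear up to an exponentially small error, so pairwise couplings can cancel it. Second, a system which can erase its own computation, from the output end toward the input end, cannot stay trapped for long.

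The cluster size depends on how sensitive the network is to noise, and can be exponential in the depth for a badly conditioned network. Our second result removes this dependence by passing through digital logic (Theorem~\ref{thm:lattice}). At any fixed $\beta>\beta_c=\frac12\log(1+\sqrt2)$, every trained network, and indeed every Boolean circuit, is implemented by a nearest-neighbor system on $\Z^2$ with coefficients in $\{-1,0,1\}$. The size and the mixing time are polynomial, and the output signal is bounded below by a constant.

\subsection{Other Work}

The closest work is \cite{moore}, whose notion of solution we use. Mont\'ufar \cite{montufar} showed that deep Boltzmann machines behave like stochastic feed-forward networks in certain parameter domains. Amico et al.\ \cite{amico} compile directed stochastic programs to thermodynamic hardware by variational training of their factors.

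If only equilibrium matters, it is already known that digital logic can put any circuit into an Ising model. Risteski and Vuong \cite{risteski}, following Moitra et al., use gate penalties which grow with the circuit. Universal spin models \cite{cubitt}, including the square-lattice Ising model with fields, reproduce other systems in their low-energy sector, and Reinhart and De les Coves \cite{reinhart} use this to characterize what deep Boltzmann machines represent efficiently. Crosson, Bacon and Brown \cite{crosson} obtain reliable computation at a sufficiently low constant temperature with many-body interactions. These are statements about the Boltzmann distribution, and not about the time needed to reach it.

On the dynamical side, Sch\"affer and Yannakakis \cite{schaffer} proved that finding a local optimum of unweighted max-cut is P-complete, which is a zero-temperature precursor of Theorem~\ref{thm:lattice}. Rouz\'e, Fran\c{c}a and Alhambra \cite{rouze} showed that quantum Gibbs samplers are universal when the temperature decreases polynomially with the system size. Computing by a nearly unbiased walk which does and undoes its steps is Bennett's idea \cite{bennett}; see also \cite{doty}. To our knowledge, neither a direct correspondence for deep $\tanh$ networks nor universal computation by a polynomially mixing lattice Ising model at fixed temperature has been proved before.

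Several ingredients are borrowed. Nair and Hinton \cite{nair} used copies with shifted biases to build rectified units. Our counterterm is in the spirit of the Onsager reaction term \cite{tap}, and our clock is a thermal version of Kitaev's domain-wall clock \cite{kitaev}. The mixing arguments are forms of the canonical path method \cite{jerrum,berger}. Ferromagnetic blocks were used to lower an effective temperature in \cite{vinci}.

\section{Ising Circuits in Finite Time}

\subsection{When Does a Circuit Work?}

Let $\Sigma=\{\pm1\}$. An \textit{Ising circuit} is a Hamiltonian $H$ of degree two in input spins $x\in\Sigma^n$, which are held fixed, and $S$ free spins, some of which are designated as outputs $Y_j$. We write $\mu\propto e^{-\beta H}$ for the distribution of the free spins given $x$, and $\langle\,\cdot\mid x\rangle$ for its averages. As in \cite{moore}, the circuit \textit{implements} a Boolean function $f$ if its worst case correctness
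\begin{align}
\eta:=\min_{x,j}f_j(x)\langle Y_j\mid x\rangle
\end{align}
is positive.

We model the hardware by \textit{Glauber dynamics}: each free spin is resampled at rate one from its conditional distribution given the others. The mixing time $\tmix$ is the time needed to come within total variation distance $1/4$ of $\mu$ from the worst initial state. Write $\Var_\Lambda$ for the conditional variance given the spins outside $\Lambda$. The relaxation time $\trel$ is the best constant in the inequality $\Var_\mu F\le\trel\sum_v\mu[\Var_{\{v\}}F]$, and we use the standard bound \cite{levin}
\begin{align}
\label{eq:mix}
\tmix\le\trel\log\bigl(4/\min\nolimits_\sigma\mu(\sigma)\bigr).
\end{align}
All of our estimates hold uniformly in $x$, which is fixed throughout each proof.

\subsection{Networks and Their Tolerance}

Number the $N$ neurons of a network layer by layer. The activations $a_i=a_i(x)$ are defined by
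\begin{align}
a_i=\tanh u_i(x,a),\qquad u_i(x,m):=b_i+\sum_jV_{ij}x_j+\sum_{j<i}W_{ij}m_j.
\end{align}
Skip connections are allowed. Fix an integer $B\ge2$ which bounds every row sum $|b_i|+\sum_j|V_{ij}|+\sum_j|W_{ij}|$ and every column sum $\sum_i|W_{ij}|$. The network is \textit{trained for $f$ with error} $\epsilon_0<1$ if its outputs are within $\epsilon_0$ of $f(x)$ for every $x$. This is the hypothesis used in \cite{moore}.

\begin{definition}[Tolerance]
A number $\rho\in(0,1]$ is an \textit{$\epsilon$-tolerance} if, for all $x$ and all $m\in[-1,1]^N$,
\begin{align}
\max_i|m_i-\tanh u_i(x,m)|\le\rho\implies\|m-a(x)\|_\infty\le\epsilon.
\end{align}
\end{definition}

Since $\tanh$ is $1$-Lipschitz, a network with $L$ layers always has the tolerance
\begin{align}
\label{eq:tolerance}
\rho=\epsilon\big/\bigl(1+\|W\|_\infty+\dots+\|W\|_\infty^{L-1}\bigr),
\end{align}
where $\|W\|_\infty$ is the largest absolute row sum. Saturated networks can do much better, as we will see at the end of Section~\ref{sec:main}.

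\subsection{Why Not One Spin per Neuron?}

It is argued informally in \cite{moore} that a temperature gradient cannot handle a second hidden layer. In fact no choice of couplings can.

\begin{proposition}
\label{prop:obstruction}
For every $k$ there is a network with two hidden layers, the first consisting of a single neuron, which is trained for a function $f$ with the following property. No Ising circuit in which at most $k$ free spins are coupled to the inputs implements $f$, at any temperature.
\end{proposition}
\begin{proof}
Let $f(x',x'')$ be the inner product modulo two of two strings of length $2k+1$. The first neuron computes $\tanh\sum_j2^{-j}x_j$, which determines $x=(x',x'')$. Thus $f$ is a step function of this value, and the second hidden layer approximates the steps by steep $\tanh$ units.

Now take a circuit as in the statement, and discard the terms of $H$ which involve only inputs. Let $Z(x)$ be its partition function. Summing out all but the $k$ spins coupled to the inputs gives
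\begin{align}
Z(x)\langle Y\mid x\rangle=\sum_{s\in\Sigma^k}c_s\,e^{\beta\langle s,J'x'\rangle}e^{\beta\langle s,J''x''\rangle},
\end{align}
with $c_s$ independent of $x$. As a matrix indexed by $(x',x'')$, this has rank at most $2^k$. By Forster's theorem \cite{forster}, a real matrix with the signs of a Hadamard matrix of order $2^{2k+1}$, such as $f$, has rank at least $2^{k+1/2}$.
\end{proof}

\section{Correspondence Without a Temperature Gradient}
\label{sec:heuristic}

This section motivates and defines the Hamiltonian. The proofs are in Section~\ref{sec:main}.

A spin in a field $v$ has average $\tanh v$, as a neuron should. Summing it out, however, leaves a factor $2\cosh v$ which acts on the spins that produced $v$. We would like to divide by this factor, but $\log\cosh v$ is not quadratic. Suppose instead that we add a \textit{comb} of spins with fields $v-k/q$, for integers $|k|\le K$. The logarithm of the factor becomes
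\begin{align}
\Psi(v):=\sum_{|k|\le K}\log\bigl(2\cosh(v-k/q)\bigr).
\end{align}
Its second derivative is a Riemann sum for $q\int\sech^2=2q$. Hence $\Psi(v)\simeq\Psi(0)+qv^2$, and this \textit{can} be removed by pairwise couplings. The central spin $k=0$ then follows its inputs without influencing them. Using $R$ copies of the comb, and passing on the mean of the central spins, averages away the thermal noise.

This cancellation holds at equilibrium. Out of equilibrium, later layers which have adapted to a mistake can still hold it in place. We therefore run a ferromagnetic chain, the \textit{clock}, alongside the neurons. It normally sits at $-1$ and does nothing. Where it equals $+1$, it saturates the neurons and makes them ignore their inputs. Occasionally a domain wall enters from the output end and erases the computation as it advances. When it retreats, the neurons are recomputed in the right order.

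\begin{definition}[Deep Correspondence]
\label{def:cor}
Given $\epsilon\in(0,1)$ and an $\epsilon$-tolerance $\rho$, set
\begin{align}
A=B+q,\qquad K=2qA,\qquad R=q\lceil12B^2+2\rho^{-2}\rceil,
\end{align}
where $q$ is the least positive integer for which
\begin{align}
\label{eq:q}
32NRA^2e^{-q}\le\epsilon.
\end{align}
Neuron $i$ has spins $s_{ikr}$ for $|k|\le K$ and $1\le r\le R$. Those with $k=0$ are \textit{central}, and the others are \textit{side} spins. The clock has spins $c_1,\dots,c_{NAR}$, and $c_0:=-1$ is a constant. Divide the clock indices into consecutive segments $I_1,\dots,I_N$ of length $AR$, and put
\begin{align}
m_i:=\frac1R\sum_rs_{i0r},\qquad v_i:=u_i(x,m)+\frac1R\sum_{t\in I_i}\frac{1+c_t}2.
\end{align}
The corresponding Ising circuit has $\beta=1$ and
\begin{align}
\label{eq:H}
H=-\sum_{i,k,r}\Bigl(v_i-\frac kq\Bigr)s_{ikr}+qR\sum_iv_i^2-\frac q2\sum_tc_{t-1}c_t.
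\end{align}
Its outputs are the spins $s_{i01}$ of the output neurons.
\end{definition}

Each $v_i$ is affine in the spins, so $H$ has degree two. Terms involving only inputs may be dropped. The weights enter as the couplings $W_{ij}/R$, with the same scale at every depth, and the counterterm adds lateral couplings $-2q(W^TW)_{jj'}/R$ between central spins. We always have $|v_i|\le A+B\le2A$.

\section{Deep $\tanh$ Networks are Rapidly Mixing Ising Circuits}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For any $\tanh$ network, any $\epsilon\in(0,1)$ and any $\epsilon$-tolerance $\rho$, the circuit of Definition~\ref{def:cor} has the following properties, with absolute implied constants.
\begin{enumerate}
\item[(a)] For every input and every neuron, $|\langle s_{i0r}\mid x\rangle-a_i(x)|\le2\epsilon$. Moreover, a single sample from $\mu$ satisfies $\|m-a(x)\|_\infty\le\epsilon$ with probability at least $1-\epsilon/2$.
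\item[(b)] We have $q=\bigO(\log\frac{NB}{\rho\epsilon})$. The number of free spins is $S=\bigO\bigl(N(B^2+\rho^{-2})q^2(B+q)\bigr)$, and all couplings and fields are $\bigO(qB(B+q))$.
\item[(c)] For every input, $\tmix=\bigO(S^{10}/\epsilon)$.
\end{enumerate}
In particular, if the network is trained for $f$ with error $\epsilon_0$, the choice $\epsilon=(1-\epsilon_0)/4$ implements $f$ with $\eta\ge(1-\epsilon_0)/2$.
\end{theorem}

The strategy is to compare $\mu$ with a directed distribution $\nu$, which is a sigmoid belief network in the sense of \cite{neal}. To sample from $\nu$, first draw the clock as a Markov chain which starts at $c_0=-1$ and changes sign with probability $1/(1+e^q)$ at each step. Then, for $i=1,\dots,N$ in order, draw the spins $s_{ikr}$ independently with means $\tanh(v_i-k/q)$. We will show that $\mu/\nu$ is close to one at \textit{every} configuration, which lets us prove both accuracy and mixing by working with $\nu$.

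\subsection{Technical Lemmas}

The Riemann sum of Section~\ref{sec:heuristic} is exponentially accurate.

\begin{lemma}[Cancellation of Backward Influence]
\label{lem:comb}
For $|v|\le A+B$ we have $\Psi''(v)\le3q$ and $|\Psi(v)-\Psi(0)-qv^2|\le4A^2e^{-q}$. Consequently $e^{-\epsilon/4}\le\mu/\nu\le e^{\epsilon/4}$ everywhere.
\end{lemma}
\begin{proof}
The Fourier transform of $\sech^2$ is $\pi\omega/\sinh(\pi\omega/2)$. Poisson summation gives
\begin{align}
\Bigl|\sum_{k\in\Z}\sech^2(v-k/q)-2q\Bigr|\le\sum_{j\ge1}\frac{4\pi^2q^2j}{\sinh(\pi^2qj)}\le80q^2e^{-\pi^2q}\le qe^{-2q}.
\end{align}
Since $\sech^2y\le4e^{-2|y|}$ and $K/q-(A+B)=q$, the terms with $|k|>K$ contribute at most $8\int_K^\infty e^{-2(y/q-A-B)}dy=4qe^{-2q}$. Hence $|\Psi''-2q|\le5qe^{-2q}\le q$. As $\Psi$ is even, integrating twice gives
\begin{align}
|\Psi(v)-\Psi(0)-qv^2|\le\tfrac52qe^{-2q}v^2\le4A^2e^{-q}.
\end{align}
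The normalizing factors of the spins of neuron $i$ under $\nu$ multiply to $e^{R\Psi(v_i)}$, and those of the clock are constant. Comparing with \eqref{eq:H},
\begin{align}
\mu\propto\nu\cdot\exp\Bigl(R\sum_i\bigl[\Psi(v_i)-\Psi(0)-qv_i^2\bigr]\Bigr).
\end{align}
By \eqref{eq:q} the exponent has absolute value at most $\epsilon/8$. Normalization costs at most another factor $e^{\epsilon/8}$.
\end{proof}

The next lemma is the source of all our mixing estimates. It says that a system relaxes quickly if one can forget a sample in small steps, without ever making any configuration much more likely than it is at equilibrium. Inequalities between distributions are meant pointwise.

\begin{lemma}[Forgetting Implies Mixing]
\label{lem:path}
Let $\mu$ be any positive distribution on spin configurations. Let $Z_0,\dots,Z_M$ be random configurations and let $\Lambda_1,\dots,\Lambda_M$ be deterministic sets of sites. Suppose that $Z_0$ has law at least $\mu/2$, that $Z_M$ is independent of $Z_0$, that every $Z_j$ has law at most $C\mu$, and that $Z_{j-1}=Z_j$ outside $\Lambda_j$. Then, for every function $F$,
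\begin{align}
\Var_\mu F\le8CM\sum_{j=1}^M\mu[\Var_{\Lambda_j}F].
\end{align}
\end{lemma}
\begin{proof}
For any constant $y$ we have $\Var_\mu F\le\mu[(F-y)^2]\le2\E(F(Z_0)-y)^2$. By independence and Cauchy--Schwarz,
\begin{align}
\Var_\mu F\le2\E(F(Z_0)-F(Z_M))^2\le2M\sum_j\E(F(Z_{j-1})-F(Z_j))^2.
\end{align}
Let $F_j$ be the conditional expectation of $F$ under $\mu$ given the spins outside $\Lambda_j$. Then $F_j(Z_{j-1})=F_j(Z_j)$, so the $j$th summand is at most $4C\mu[(F-F_j)^2]=4C\mu[\Var_{\Lambda_j}F]$.
\end{proof}

Call the clock and the central spins the \textit{core}, and let $\nu_0$ be their marginal under $\nu$. No $v_i$ depends on a side spin, so $\nu_0$ is sampled in the same way as $\nu$ with the side spins omitted.

\begin{lemma}[Erasing the Core]
\label{lem:core}
There is a random sequence of core configurations which starts with law $\nu_0$, ends at the all-plus configuration, and has at most $3S^2$ steps, each of which updates one predetermined spin. Every term has law at most $60e^q\nu_0$.
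\end{lemma}
\begin{proof}
Start from a sample of $\nu_0$, and treat the neurons in the order $i=N,\dots,1$. For each $t\in I_i$ in decreasing order, set $c_t=+1$, and then redraw $s_{i01},\dots,s_{i0R}$ one at a time, independently, with mean $\tanh v_i$ for the current value of $v_i$. When the segment is finished, \textit{freeze} these $R$ spins one at a time by setting them to $+1$. There are $N(AR(R+1)+R)\le3S^2$ steps.

Consider the configuration after a given step, and let $t\in I_i$ be the last clock index treated. The spins $c_1,\dots,c_{t-1}$ and the neurons before $i$ are untouched, so they contribute the same factors to its probability as they do under $\nu_0$. We compare the remaining factors.

Under $\nu_0$, the conditional probability that the clock equals $+1$ from $t$ onward is at least $(1+e^q)^{-1}(1-NARe^{-q})\ge e^{-q}/4$.

Every frozen spin belongs to a neuron whose whole segment equals $+1$, so its field is at least $A-B=q$. The factors of $\nu_0$ belonging to frozen spins therefore have product at least $1-NRe^{-2q}\ge1/2$.

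Finally, condition on the original clock and on the neurons before $i$. The unfrozen spins of neuron $i$ are then independent, and each was drawn with a field within $1/R$ of the current $v_i$. The logarithm of $e^{sv}/(2\cosh v)$ is $2$-Lipschitz in $v$. Their conditional law is therefore at most $e^2$ times the product of the corresponding factors of $\nu_0$. This bound survives averaging over the overwritten clock values. The total ratio is at most $4e^q\cdot2\cdot e^2\le60e^q$.
\end{proof}

It remains to carry the side spins along. Given the core configuration $z$, their law under $\nu$ is a product distribution $\pi_z$.

\begin{lemma}[Overlap of the Side Spins]
\label{lem:overlap}
If $z$ and $z'$ differ in at most one spin, there is a probability distribution $\omega$ with $\omega\le2\pi_z$ and $\omega\le2\pi_{z'}$.
\end{lemma}
\begin{proof}
Flipping a central spin of neuron $j$ changes each $v_i$ by $\pm2W_{ij}/R$, and flipping a clock spin changes one $v_i$ by $\pm1/R$. In either case $\sum_i(v_i-v_i')^2\le4B^2/R^2$. The log-normalizer of the side spins of neuron $i$ has second derivative at most $R\Psi''\le3qR$ in $v_i$. Relative entropy in an exponential family is the first-order Taylor remainder of the log-normalizer, so
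\begin{align}
\mathrm{KL}(\pi_z\|\pi_{z'})\le\frac{3qR}2\cdot\frac{4B^2}{R^2}\le\frac12.
\end{align}
By Pinsker's inequality, $\min(\pi_z,\pi_{z'})$ has total mass at least $1/2$. Let $\omega$ be its normalization.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Under $\nu$, the clock is identically $-1$ except with probability $NARe^{-q}\le\epsilon/32$. Given the clock and the earlier neurons, $m_i$ is a mean of $R$ independent spins with average $\tanh v_i$. By Hoeffding's inequality, $|m_i-\tanh v_i|\le\rho$ for all $i$, except with probability $2Ne^{-R\rho^2/2}\le2Ne^{-q}\le\epsilon/32$. When both events occur, $v_i=u_i(x,m)$, and the definition of tolerance gives $\|m-a\|_\infty\le\epsilon$. By Lemma~\ref{lem:comb}, this fails under $\mu$ with probability at most $e^{1/4}\epsilon/16\le\epsilon/2$. Since $H$ is symmetric in the central spins of each neuron, $\langle s_{i0r}\mid x\rangle=\langle m_i\mid x\rangle$, and this is within $\epsilon+2(\epsilon/2)$ of $a_i$.

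(b) The bound on $q$ follows from \eqref{eq:q}, and $S=NR(2K+1+A)$. In $v_i$, the constant term is at most $2A$ in absolute value and the coefficient of an input is at most $B$. The coefficients of any one free spin have absolute sum over $i$ at most $B/R$. Expanding $qR\sum_iv_i^2$ therefore gives couplings bounded by $2qB^2$ and fields bounded by $4qAB$. The other coefficients in \eqref{eq:H} are $\bigO(A)$.

(c) Let $z_0,z_1,\dots$ be the sequence from Lemma~\ref{lem:core}. Conditionally on this whole sequence, draw independent side configurations $y_j\sim\pi_{z_j}$ and $y_j'\sim\omega_j$, where $\omega_j$ is given by Lemma~\ref{lem:overlap} for $z_{j-1}$ and $z_j$. Move from $(z_{j-1},y_{j-1})$ to $(z_j,y_j)$ in three stages. Overwrite $y_{j-1}$ by $y_j'$ one site at a time in a fixed order, make the core step, and then overwrite $y_j'$ by $y_j$ in the same way.

At each moment, let $z$ be the current core. The conditional law of the side spins is a marginal of $\omega_j$ times the complementary marginal of $\pi_z$. Because $\pi_z$ is a product, this is at most $2\pi_z$. Every configuration in the resulting sequence thus has law at most $120e^q\nu\le240e^q\mu$. The first has law $\nu\ge\mu/2$. The last has a deterministic core and fresh side spins, so it is independent of the first. There are $M\le3S^2(2S+1)$ single-site steps, and Lemma~\ref{lem:path} gives $\trel=\bigO(e^qS^6)$.

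The minimality of $q$ gives $e^q=\bigO(NRA^2/\epsilon)=\bigO(S^2/\epsilon)$. Each factor of $\nu$ is at least $e^{-8A}/2$, so $\log(4/\min\mu)=\bigO(SA)=\bigO(S^2)$. Now apply \eqref{eq:mix}.
\end{proof}

The theorem also removes the geometric scaling from the result on deep sign networks in \cite[Theorem 6.1]{moore}. Normalize such a network so that every pre-activation has absolute value at least $1$, and let $B_0$ be its weight bound. Fix $\epsilon\le1/(2B_0)$, multiply all parameters by $\lceil\log(8/\epsilon)\rceil$, and use $\tanh$ activations. If the earlier $m_j$ are within $\epsilon/2$ of their sign values, then $\tanh u_i(x,m)$ is within $\epsilon/4$ of its own. By induction, $\rho=\epsilon/4$ is a tolerance at every depth. For fixed $B_0$ and $\epsilon$, we obtain $\bigO(\log^3N)$ spins per neuron and coefficients of size $\bigO(\log^2N)$.

\section{Practical Concerns: Unit Couplings on the Square Lattice}
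\label{sec:lattice}

The circuit of Definition~\ref{def:cor} is densely connected, needs finely tuned couplings, and is large when $\rho$ is small. If we give up copying the weights directly, all three drawbacks can be removed together.

\begin{theorem}
\label{thm:lattice}
For every $\beta>\beta_c$ there are constants $\eta_\beta>0$ and $C_\beta$ with the following property. If $f$ is computed by a NAND circuit with $G\ge2$ nodes, inputs included, then $f$ is implemented at inverse temperature $\beta$ by an Ising circuit such that:
\begin{enumerate}
\item[(a)] The free spins occupy at most $C_\beta G^2\log^3G$ sites of $\Z^2$, and only nearest neighbors among them interact. Each input is coupled to at most $C_\beta\log G$ sites.
\item[(b)] All couplings and fields belong to $\{-1,0,1\}$.
\item[(c)] We have $\eta\ge\eta_\beta$, and $\tmix\le G^{C_\beta}$ for every input.
\end{enumerate}
If a $\tanh$ network of any depth is trained for $f$ with error $\epsilon_0$, then $G$ can be taken polynomial in $n$, $N$, $\log B$ and $\log\frac2{1-\epsilon_0}$.
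\end{theorem}

We first build a \textit{logical} lattice system which can erase its computation, but which needs an inverse temperature of order $\log G$. We then replace each logical spin by a ferromagnetic ring of width $\bigO(\log G)$. Such a ring is wide enough to act as a single cold spin, and narrow enough to be reversed in polynomial time.

\subsection{Technical Lemmas}

\begin{lemma}[An Erasable Logical System]
\label{lem:logical}
There are absolute positive integers $d,D$ with the following property. Put $T=2G^2$. There is a nearest-neighbor Hamiltonian $E$ on a rectangle of $Td^2$ sites, with integer couplings bounded by $D$ and with fields $0$, $\pm h$ or $hx_j$, where $h$ is a parameter. Each $x_j$ occurs at one site. For all real $h\ge D$ and $\lambda\ge\lambda_0:=\log(20\cdot2^{d^2}T)$, the distribution $\nu\propto e^{-\lambda E}$ satisfies the following.
\begin{enumerate}
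\item[(a)] With probability at least $0.9$, designated sites display $f(x)$.
\item[(b)] There are maps $z\mapsto z^{(t)}$, for $1\le t\le T+1$, such that $z^{(T+1)}=z$ and $z^{(1)}$ is constant. The configurations $z^{(t)}$ and $z^{(t+1)}$ agree outside a fixed set of at most $3d^2$ sites. If $z\sim\nu$, each $z^{(t)}$ has law at most $e^{\bigO(\lambda h)}\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Layout.} Take an array of cells with $G$ columns and $2G$ rows. Number the cells along a snake which runs through the rows from top to bottom in alternating directions. Cell $t$ receives two bus bits and an \textit{erase flag} from cell $t-1$, and one column bit from the cell above. Missing incoming bits are the constant $0$.

If the incoming flag is $1$, the cell sends out flag $1$ and sets its other outgoing bits to $0$. If the flag is $0$, the cell passes everything on unchanged, with the following exceptions. Order the nodes of the circuit topologically, and assign column $j$ and rows $2j-1,2j$ to node $j$. In the first of these rows, the cells in the columns of the operands of the node copy their column bits onto the bus. In the second, the cell in column $j$ sends down the NAND of the bus bits, or $x_j$ if the node is an input. In a correct evaluation all flags are $0$, and the bottom row displays the values of all nodes. The number of cell types is bounded by an absolute constant.

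\textit{Energies.} Realize each cell type as a planar NAND circuit in a square, with terminals at standard positions on the sides. Crossings are removed by the usual planar crossover circuit \cite{goldschlager}. Give each gate its own bits $a,b,c\in\{0,1\}$ and the penalty
\begin{align}
ab+(1-c)(3-2a-2b),
\end{align}
which vanishes if $c=1-ab$ and is at least $1$ otherwise. Give a wire from $a$ to $c$ the penalty $(a-c)^2$. Multiply by $4$ and pass to spin variables, so that all coefficients are integers.

A \textit{pin} is a spin with an intended value, $\pm1$ or $x_j$, and a field of strength $h$ in that direction. Constants and inputs enter through pins. Replace every linear term of the penalties by a coupling to a new pendant pin. The interaction graph is still planar. It can therefore be drawn in a $d\times d$ grid, for some absolute $d$, with each vertex represented by a tree of sites and each edge by one lattice edge between two trees. Put the coupling $+D$ on the tree edges, put the field of each pin on one site of its tree, and make the unused sites pins. Each outgoing bit is read at one boundary site. The wire which leaves that site is a single lattice edge, and we count it in the energy of the receiving cell.

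Choose $D$ to exceed by at least $1$ the sum of the absolute values of the penalty coefficients in any cell. Subtracting constants, we have $E=\sum_tE_t$, where $E_t$ depends only on the configuration $z_t$ of cell $t$ and on its incoming bits. For any incoming bits, $E_t=0$ for exactly one $z_t$, the correct evaluation. For every other $z_t$ we have $1\le E_t\le\bigO(h)$, since a broken tree edge or a violated pin costs at least $2D$.

\textit{Probabilities.} For any incoming bits, $1\le\sum_{z_t}e^{-\lambda E_t}\le1+1/(20T)$. Summing out cells from last to first gives
\begin{align}
\label{eq:tail}
1\le\sum_{z_t,\dots,z_T}e^{-\lambda(E_t+\dots+E_T)}\le1.1
\end{align}
for all $t$ and all $z_1,\dots,z_{t-1}$. Taking $t=1$ proves (a).

For (b), fix a pattern $z_t^*$ of cell $t$ whose outgoing flag is $1$ and whose other outgoing bits are $0$. Define $z^{(t)}$ by keeping the cells before $t$, setting cell $t$ to $z_t^*$, and evaluating all later cells correctly. Then every cell from $t$ onward sends out flag $1$ and zeros. Hence $z^{(t)}$ and $z^{(t+1)}$ can differ only in cell $t$, cell $t+1$, and the cell below $t$. The probability that $z^{(t)}$ takes a possible value $y$ is the $\nu$-probability of the first $t-1$ cells of $y$. By \eqref{eq:tail}, this is at most $1.1e^{\lambda E_t(y)}\nu(y)$.
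\end{proof}

The penalties above must stay in exact proportion, so we need a precise description of how a block of spins looks from outside. For an odd integer $w$ and an integer $\kappa\ge1$, put $\ell=2w(\kappa+1)+1$. The \textit{ring} consists of the outer $w$ layers of the square $\{0,\dots,\ell-1\}^2$, with coupling $+1$ between all nearest neighbors and no field. Its \textit{contacts} are the $4\kappa$ sites at positions $2w,4w,\dots,2w\kappa$ along the four outer sides. Its other sites form its \textit{interior}. From now on constants may depend on $\beta$, and distances are measured in the maximum norm.

\begin{lemma}[A Ring Acts as One Spin]
\label{lem:ring}
Let $\beta>\beta_c$. There are $\alpha_0,c,C>0$ such that, for all large odd $w$ and all $\kappa$, the law of the contact spins of an isolated ring is within total variation distance $C\ell^2e^{-cw}$ of
\begin{align}
\label{eq:model}
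\frac12\sum_{z=\pm1}\prod_{j=1}^{4\kappa}\frac{1+\alpha z\sigma_j}2
\end{align}
for some $\alpha=\alpha(w)\in[\alpha_0,1-\alpha_0]$.
\end{lemma}
\begin{proof}
We use the random-cluster representation with $p=1-e^{-2\beta}$, in which the spins are obtained by giving independent fair signs to the open clusters. See \cite{grimmett} for this coupling, duality, the FKG inequality and the comparison of boundary conditions.

We need one deeper fact. In the subcritical planar random-cluster model on a square, with any boundary condition, two sites at distance $s$ are joined by an open path inside the square with probability at most $Ce^{-cs}$. This is Alexander's theorem \cite{alexander} combined with exponential decay in infinite volume \cite{beffara}; it is stated in this form in \cite[Eq.~(3)]{blanca}. Our $p$ is supercritical, so duality gives:
\begin{quote}
$(*)$ In a $w\times w$ square with any boundary condition, two points of the dual lattice at distance $s$ are joined by a dual-open path, crossing only edges of the square, with probability at most $Ce^{-cs}$.
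\end{quote}

\textit{Independence.} Let $Q_j$ be the $w\times w$ square in the ring which has contact $j$ at the middle of one side, its \textit{base}. These squares are disjoint. Put $r=\lfloor w/4\rfloor$, and let $U_j$ be the event that contact $j$ is joined by an open path to a site at distance $r$. Let $\phi^0$ be the free measure on $Q_j$, and let $\phi^1$ be the measure with the three sides other than the base wired together. Given all edges outside $Q_j$, the probability of $U_j$ lies between $\alpha:=\phi^0(U_j)$ and $\phi^1(U_j)$. By symmetry, $\alpha$ does not depend on $j$.

Let $O$ be the event that an open path in $Q_j$ joins the two halves of the base while staying at distance more than $r$ from the contact. If $O$ fails, a dual-open path has diameter at least $w/5$. Thus $\phi^0(O)\ge1-Ce^{-cw}$ by $(*)$, after adjusting constants. Given the outermost such open path, the edges it encloses have the same law as under $\phi^1$ conditioned on all other edges being open. By FKG, $\phi^0(U_j)\ge\phi^0(O)\phi^1(U_j)$, so $\phi^1(U_j)-\alpha\le Ce^{-cw}$. Revealing the events $U_j$ in turn, their joint law is within $4\kappa Ce^{-cw}$ of that of independent events of probability $\alpha$.

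\textit{Bounds on $\alpha$.} The contact is isolated with probability at least $(1-p)^3$, which bounds $\alpha$ away from $1$. If $U_j$ fails, the cluster of the contact is enclosed by a dual-open path whose ends lie just outside the base, on opposite sides of the contact. By $(*)$, a path of this kind with ends more than $r_0$ apart exists with probability at most $\sum_{s>r_0}Cse^{-cs}\le1/2$, for a suitable constant $r_0$. If there is no such path, and the $r_0$ base edges immediately to one side of the contact are open, then $U_j$ holds. Both conditions are increasing, so FKG gives $\alpha\ge\frac12(p/(2-p))^{r_0}$.

\textit{One large cluster.} Call a dual-open path across edges of the ring \textit{long} if its diameter is at least $w/10$. A long path has a piece of diameter at least $w/50$ which stays clear of the four inner corners and crosses only edges of one $w\times w$ square in the ring. By $(*)$, there is no long path except with probability $C\ell^2e^{-cw}$. Suppose there is none.

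Two distinct open clusters are separated by a minimal cut of closed edges, which is a simple cycle in the planar dual of the ring. This cycle cannot visit both the hole and the exterior face, since it would then contain a long path. It is therefore a single dual path of diameter less than $w/10$, which is either closed or has both ends in the same one of these faces. One side of the cut lies in the bounding box of this path. Thus at most one open cluster has diameter $r$ or more.

The contacts for which $U_j$ holds now share one fair sign $z$. The others lie in distinct clusters inside their own squares, and have independent fair signs. If the $U_j$ are replaced by independent events of probability $\alpha$, this rule produces exactly \eqref{eq:model}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lattice}}

\begin{proof}
\textit{Construction.} Take the system of Lemma~\ref{lem:logical}, and set
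\begin{align}
g=\bigl\lceil\lambda_0/\arctanh(\alpha_0^2\tanh\beta)\bigr\rceil,\qquad\kappa=2gD+1.
\end{align}
Both are $\bigO(\log G)$. Choose a large odd $w=\bigO(\log G)$ such that
\begin{align}
\label{eq:w}
C\ell^2e^{-cw}(2/\alpha_0)^{4\kappa}\le\alpha_0/(40Td^2).
\end{align}
Replace the logical sites by rings placed side by side, so that facing contacts are lattice neighbors. For a logical coupling $J$, join $g|J|$ pairs of facing contacts by the coupling $\operatorname{sign}J$. For a logical field $\pm h$, put the field $\pm1$ on $gD$ contacts. For a field $hx_j$, couple $gD$ contacts to $x_j$ with strength $1$. Use each contact at most once, and read each output at an unused contact of the appropriate ring. All other couplings between rings are zero. There are at most $4\ell wTd^2$ spins, which proves (a) and (b).

\textit{Equilibrium.} Every pattern has probability at least $(\alpha_0/2)^{4\kappa}$ under \eqref{eq:model}. By Lemma~\ref{lem:ring} and \eqref{eq:w}, the contact law of an isolated ring is pointwise within a factor $\exp(\alpha_0/(20Td^2))$ of \eqref{eq:model}. Introduce a sign $z_v$ for each ring $v$, and define
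\begin{align}
\hat\mu(z,\sigma)\propto e^{-\beta H_{\mathrm{con}}(\sigma)}\prod_v\Bigl[\pi_v(\sigma)\prod_{j\text{ contact of }v}\frac{1+\alpha z_v\sigma_j}2\Bigr].
\end{align}
Here $H_{\mathrm{con}}$ consists of the terms just placed on the contacts, and $\pi_v$ is the conditional law of the interior of an isolated ring given its contacts. The $\sigma$-marginal of $\hat\mu$ is pointwise within a factor $e^{\alpha_0/10}$ of $\mu$.

Partition the contacts into \textit{groups}, each of which is a coupled pair or a single contact. Given $z$, the groups are independent, and the law of each depends only on the signs of its own rings. Given the contacts, the interiors are independent with laws $\pi_v$. Summing out a pair with coupling $\pm1$, or a contact with field $\pm1$, gives respectively
\begin{align}
\cosh\beta\,(1\pm\alpha^2z_vz_{v'}\tanh\beta)&\propto e^{\pm\gamma z_vz_{v'}},&\gamma&:=\arctanh(\alpha^2\tanh\beta),\\
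\cosh\beta\,(1\pm\alpha z_v\tanh\beta)&\propto e^{\pm\gamma'z_v},&\gamma'&:=\arctanh(\alpha\tanh\beta).
\end{align}
The $z$-marginal of $\hat\mu$ is therefore exactly the distribution $\nu$ of Lemma~\ref{lem:logical}, with $\lambda=g\gamma\ge\lambda_0$ and $h=D\gamma'/\gamma\ge D$. Note that $\lambda h\le gD\beta=\bigO(\log G)$. An unused contact of ring $v$ has conditional mean $\alpha z_v$. Under $\hat\mu$, each $f_j(x)Y_j$ thus has mean at least $0.8\alpha_0$. Passing to $\mu$ changes this mean by at most $\alpha_0/5$, so we may take $\eta_\beta=\alpha_0/2$.

\textit{Mixing.} To \textit{refresh} a set of rings under a logical configuration, redraw all groups which meet those rings from their conditional laws. Then redraw the interiors of those rings and of their neighbors, given the contacts.

Start from $(z,\sigma)\sim\hat\mu$. For $t=T,\dots,1$, refresh under $z^{(t)}$ the fixed set of rings on which $z^{(t)}$ and $z^{(t+1)}$ may differ. By the conditional independence above, the resulting spin configuration has law $\hat\mu(\cdot\mid z^{(t)})$ given $z$. Afterwards, refresh every ring in turn under the constant configuration $z^{(1)}$. This preserves the law. It also redraws every group, and redraws every interior after the last change to its contacts, so the final configuration is independent of the first.

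The first configuration has law at least $\mu/2$. By Lemma~\ref{lem:logical}(b), every configuration in the sequence has law at most $G^{\bigO(1)}\mu$. There are $M=T+Td^2$ steps, and step $j$ changes a deterministic union $\Lambda_j$ of at most $15d^2$ rings. Lemma~\ref{lem:path} gives
\begin{align}
\label{eq:blocks}
\Var_\mu F\le G^{\bigO(1)}\sum_j\mu[\Var_{\Lambda_j}F].
\end{align}

We pass from blocks to single spins by the cutwidth argument of \cite{berger}. Cut each ring of $\Lambda=\Lambda_j$ into four rectangles of width $w$. Order the sites rectangle by rectangle, and slice by slice within each rectangle. At most $\xi=\bigO(w+\kappa)=\bigO(\log G)$ nonzero couplings join any initial segment to the rest of $\Lambda$.

Fix the spins outside $\Lambda$, take two independent samples from the conditional law $\mu_\Lambda$, and overwrite one by the other in this order. Exchanging an initial segment between two configurations changes the sum of their energies by at most $4\xi$. Each intermediate configuration therefore has law at most $e^{4\beta\xi}\mu_\Lambda$. Applying Lemma~\ref{lem:path} to $\mu_\Lambda$ and averaging over the outside spins,
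\begin{align}
\mu[\Var_\Lambda F]\le8e^{4\beta\xi}|\Lambda|\sum_{v\in\Lambda}\mu[\Var_{\{v\}}F].
\end{align}
Together with \eqref{eq:blocks}, this gives $\trel\le G^{\bigO(1)}$. Since $\log(4/\min\mu)=\bigO(S)$, part (c) follows from \eqref{eq:mix}.

\textit{Networks.} By \eqref{eq:tolerance}, the outputs of a trained network keep their signs if each neuron is evaluated from the previously computed values to within $(1-\epsilon_0)/(2NB^N)$. Fixed-point numbers with $\bigO(N\log B+\log\frac{n+N}{1-\epsilon_0})$ bits suffice for this. Addition, multiplication and $\tanh$ have Boolean circuits of size polynomial in the number of bits, which proves the last assertion.
\end{proof}

\section{Conclusions}

The restriction to one hidden layer in \cite{moore} comes from representing each neuron by one spin. Once clusters are allowed, the backward influence of a neuron can be cancelled, and no temperature gradient is needed. The assumption of equilibrium can also be discharged: for both of our constructions, single-spin dynamics at a constant temperature finds the answer from any initial state, with no annealing schedule and no external control.

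These are theoretical guarantees, and we have not tested them on hardware. The exponent in Theorem~\ref{thm:main}(c) is not optimized, and the exponent $C_\beta$ produced by our proof is very large. The two theorems also have different strengths. The first copies the weights but pays for sensitivity to noise, while the second is polynomial for every network but goes through digital logic.

Can one construction do both? How small can the mixing time be made as a function of the depth? Is $\beta_c$ the exact threshold for Theorem~\ref{thm:lattice}, or can frustration and fields support reliable computation at temperatures where the ferromagnet is disordered?

\begin{thebibliography}{99}
\small
\bibitem{alexander} K. S. Alexander. Mixing properties and exponential decay for lattice systems in finite volumes. \textit{Ann. Probab.} 32 (2004), 441--487.
\bibitem{amico} M. Amico et al. Thermalizing stochastic programs. arXiv:2608.01615 (2026).
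\bibitem{beffara} V. Beffara and H. Duminil-Copin. The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$. \textit{Probab. Theory Related Fields} 153 (2012).
\bibitem{bennett} C. H. Bennett. The thermodynamics of computation---a review. \textit{Int. J. Theor. Phys.} 21 (1982).
\bibitem{berger} N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. \textit{Probab. Theory Related Fields} 131 (2005).
\bibitem{blanca} A. Blanca and A. Sinclair. Random-cluster dynamics in $\Z^2$. arXiv:1510.06762 (2015).
\bibitem{crosson} E. Crosson, D. Bacon and K. R. Brown. Making classical ground state spin computing fault-tolerant. arXiv:1006.4388 (2010).
\bibitem{cubitt} G. De las Cuevas and T. S. Cubitt. Simple universal models capture all classical spin physics. \textit{Science} 351 (2016).
\bibitem{doty} D. Doty, N. Kornerup, A. Luchsinger, L. Orshansky, D. Soloveichik and D. Woods. Harvesting Brownian motion: zero energy computational sampling. arXiv:2309.06957 (2023).
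\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \textit{J. Comput. System Sci.} 65 (2002).
\bibitem{goldschlager} L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \textit{SIGACT News} 9 (1977).
\bibitem{grimmett} G. Grimmett. \textit{The Random-Cluster Model}. Springer, 2006.
\bibitem{jerrum} M. Jerrum and A. Sinclair. Approximating the permanent. \textit{SIAM J. Comput.} 18 (1989).
\bibitem{kitaev} A. Kitaev, A. Shen and M. Vyalyi. \textit{Classical and Quantum Computation}. AMS, 2002.
\bibitem{levin} D. A. Levin and Y. Peres. \textit{Markov Chains and Mixing Times}, 2nd ed. AMS, 2017.
\bibitem{montufar} G. Mont\'ufar. Deep narrow Boltzmann machines are universal approximators. ICLR 2015, arXiv:1411.3784.
\bibitem{moore} A. G. Moore. Correspondence between Ising machines and neural networks. arXiv:2511.00746 (2025).
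\bibitem{nair} V. Nair and G. E. Hinton. Rectified linear units improve restricted Boltzmann machines. ICML 2010.
\bibitem{neal} R. M. Neal. Connectionist learning of belief networks. \textit{Artificial Intelligence} 56 (1992).
\bibitem{reinhart} T. Reinhart and G. De les Coves. Going deep, reaching further: what can Boltzmann machines efficiently represent? arXiv:2610.39731 (2026).
\bibitem{risteski} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752 (2026).
\bibitem{rouze} C. Rouz\'e, D. Stilck Fran\c{c}a and \'A. M. Alhambra. Efficient thermalization and universal quantum computing with quantum Gibbs samplers. arXiv:2403.12691 (2024).
\bibitem{schaffer} A. A. Sch\"affer and M. Yannakakis. Simple local search problems that are hard to solve. \textit{SIAM J. Comput.} 20 (1991).
\bibitem{tap} D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of `Solvable model of a spin glass'. \textit{Phil. Mag.} 35 (1977).
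\bibitem{vinci} W. Vinci, T. Albash and D. A. Lidar. Nested quantum annealing correction. \textit{npj Quantum Inf.} 2 (2016).
\end{thebibliography}

\end{document}
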